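# A Blind Spot of Multi-weight Nuclear Norm Minimization: One New Direction Costs $nr$ Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-weight nuclear norm minimization assigns a separate weight to each direction of a subspace prior. Suppose that the prior for an $n\times n$ matrix of rank $r$ is exact in all but $k$ directions, so that only about $r^2+nk$ parameters are unknown. We ask whether some choice of weights brings the number of measurements down to this count, as it does for sparse vectors. The answer is no, already for $k=1$. For every measurement operator chosen independently of the prior, and for all weights, the error stays of the order of the new directions until about $nr$ measurements are taken. This threshold is sharp, including its constant. For Gaussian measurements below the threshold, the bound holds for all principal angles, and even if the weights are tuned with knowledge of the true matrix. The program misses the component of the matrix that is orthogonal to both prior subspaces, and in two natural cases its smallest attainable error equals the norm of this component exactly. A sum of two nuclear norms has no such defect.

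## I. Introduction

Channel estimation, seismic interpolation and collaborative filtering all call for the reconstruction of a matrix $X\in\mathbb R^{n\times n}$ of rank $r$ from measurements $y=\mathcal A(X)+\xi\in\mathbb R^p$, where $\mathcal A$ is linear and $\|\xi\|_2\le e$. The standard convex program [2] is

$$\min_Z\ \|Z\|_*\quad\text{s.t.}\quad\|y-\mathcal A(Z)\|_2\le e. \tag{1}$$

Often one also has estimates $\widetilde{\mathcal U},\widetilde{\mathcal V}$, of dimension $r'\ge r$, of the column and row spaces $\mathcal U,\mathcal V$ of $X$. Let $\widetilde U,\widetilde V$ be orthonormal bases of these priors, and let $P_u,P_v$ be the projections onto their orthogonal **complements**. Fazael Ardakani, Daei and Haddadi [1] proposed the program

$$\min_Z\ f(Z):=\|Q_uZQ_v\|_*\quad\text{s.t.}\quad\|y-\mathcal A(Z)\|_2\le e, \tag{2}$$

where

$$Q_u=\widetilde U\Lambda\widetilde U^{T}+P_u,\qquad Q_v=\widetilde V\Gamma\widetilde V^{T}+P_v,$$

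and $\Lambda=\operatorname{diag}(\lambda_i)$, $\Gamma=\operatorname{diag}(\gamma_i)$ have entries in $[0,1]$.

Distinct weights are meant to let the program trust accurate directions and distrust inaccurate ones. The natural test of this idea is a prior that is exact in all but $k\ll r$ directions. For $r'=r$, only $O(r^2+nk)$ parameters of $X$ are then unknown. *Can the weights be chosen so that only the $k$ wrong directions cost order $n$ measurements each?*

The answer is governed by the matrix

$$W:=P_uXP_v,$$

which we call the *innovation*. We compare (2) with the program

$$\min_Z\ f_2(Z):=\|P_uZ\|_*+\|ZP_v\|_*\quad\text{s.t.}\quad\|y-\mathcal A(Z)\|_2\le e. \tag{3}$$

### A. Contributions

For this summary, let $r'=r$ and $k\ll r\ll n$, and let the nonzero singular values of $X$ be equal.

1. For **every** operator with $p\le(1-\epsilon)nr$ and all weights, (2) has expected error at least of order $\epsilon\|W\|_F$ on a randomly oriented problem with $k$ new directions (Theorem 1).
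2. For a Gaussian operator with $p\le(1-\epsilon)nr$, every matrix that (2) can output is at distance at least of order $\|W\|_F$ from $X$. This holds simultaneously over all weights, tolerances and data vectors. For new directions and for small angles, the least distance is exactly $\|W\|_F$ (Theorem 2).
3. Both the threshold and the error are tight. Suitable weights recover $X$ from $(1+o(1))nr$ measurements, and one small weight attains error $O(\|W\|_F)$ from $O(r^2+nk)$ measurements. With the latter number, (3) is exact (Theorem 3).

### B. Related Works and Key Differences

The single-weight form of (2) is due to Aravkin et al. [3]. Eftekhari, Yang and Wakin [4] gave a recovery guarantee for it, and [1] extended their analysis to multiple weights. These guarantees are sufficient conditions and do not apply when $p<nr$.

In [4, Remark 4] the authors ask whether the sample size can interpolate between $r^2$ and $nr$. They observe that a parameter count forbids this when only the largest angle is controlled. That count does not apply when most angles vanish. Daei, Amini and Haddadi [5] study the Gaussian phase transition of the single-weight program, and expect it to approach $r^2$ for small angles [5, Sec. I-D]. Theorem 2 rules this out whenever $W\ne0$ and $r'\ll n$.

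For sparse vectors the analogous question has a positive answer. With a partly known support [7], weighted $\ell_1$ minimization needs $O(s+k\log(n/k))$ Gaussian measurements, where $s$ is the sparsity and $k$ is the number of errors in the support estimate [8]. Program (2) was designed as the matrix counterpart of the multi-weight $\ell_1$ method of [6]. Our results show where the analogy fails.

Programs that discount only the block $\widetilde U^TZ\widetilde V$ were studied for matrix completion by Chiang, Hsieh and Dhillon [9] and by López [10]. Program (3) is a close relative. We use it only as a benchmark, and its analysis is standard. López also proves an upper bound proportional to the product of the two largest sines, for another program and from order $nr\log^3n$ entries [10, Thm. 10]. Gaps between convex recovery and parameter counts are known for simultaneously structured models [11], where the mechanism is different.

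Our tools include the balanced factorization of the nuclear norm [2], Gordon's inequalities [12], [13] (see also [14]), and the quotient argument of [15], [16].

### C. Outline and Notations

Section II describes the setting, Section III states the results, and Section IV applies them to a channel with new paths. Section V concludes. All proofs are in the appendices.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Distances are Frobenius distances. Singular values $\sigma_i$ are in non-increasing order, and $|Y|=(Y^TY)^{1/2}$. The orthogonal projection onto a subspace $\mathcal E$ is $P_{\mathcal E}$. The range of $\mathcal A^*$ is $\mathcal R$, so $\dim\mathcal R\le p$. We call $\mathcal A$ *Gaussian* if its matrix has independent $N(0,1)$ entries. Throughout, $g$ is an $n\times n$ matrix with independent $N(0,1)$ entries.

## II. Multi-weight Nuclear Norm Minimization

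Let $\theta_u(1)\ge\dots\ge\theta_u(r)$ be the principal angles between $\mathcal U$ and $\widetilde{\mathcal U}$. Their sines are the singular values of $P_u$ restricted to $\mathcal U$. Define $\theta_v$ in the same way.

**Definition 1.** The prior has *at most $k$ wrong directions* if each of $\theta_u,\theta_v$ has at most $k$ nonzero entries. Equivalently, $P_uX$ and $XP_v$ have rank at most $k$.

One always has $\|W\|\le\|X\|\sin\theta_u(1)\sin\theta_v(1)$. If $X=\sum_iu_iv_i^T$, where $u_i,v_i$ are the principal vectors, then $\|W\|_F^2=\sum_i\sin^2\theta_u(i)\sin^2\theta_v(i)$.

The guarantees in [4, Thm. 1] and [1, Thm. 2] require $\mathcal A$ to be a restricted isometry on matrices of rank $32r$. Good weights relax the isometry constant, but the rank does not depend on $k$.

**Remark 1.** The following calculation suggests why, although the proofs do not use it. Tilt an exact component $\tilde u_i\tilde v_i^T$ by adding $a\tilde v_i^T$ with $a\perp\widetilde{\mathcal U}$, or by adding $\tilde u_ib^T$ with $b\perp\widetilde{\mathcal V}$. To second order, $f$ increases by

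$$\frac{\gamma_i}{2\lambda_i}\|a\|_2^2\qquad\text{or}\qquad\frac{\lambda_i}{2\gamma_i}\|b\|_2^2 .$$

The product of the two coefficients does not depend on the weights, so one of the two tilts is always cheap. The cheap tilts span about $nr$ dimensions. When $p<nr$, they can explain the measurements of $W$ at quadratic cost, whereas including $W$ in the solution has linear cost.

## III. Limits of Non-Uniform Weighting

The first result makes no assumption on the operator. In its model, $r-k$ principal angles on each side are $0^\circ$ and $k$ are $90^\circ$.

**Theorem 1.** *Let $1\le k<r\le r'\le n-k$. Fix any linear operator $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^p$, any weights $\Lambda,\Gamma$, and any $\xi,e$ with $\|\xi\|_2\le e$. Let $u_i$ and $v_i$ be the columns of two independent Haar-distributed orthogonal matrices. Put $\widetilde U=[u_1,\dots,u_{r'}]$, $\widetilde V=[v_1,\dots,v_{r'}]$ and*

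$$X=\sum_{i=1}^{r-k}u_iv_i^T+\sum_{i=r'+1}^{r'+k}u_iv_i^T .$$

*Then $\|W\|_F=\sqrt k$, and every measurable choice of a solution $\widehat X$ of (2) satisfies*

$$\mathbb E\|\widehat X-X\|_F\ \ge\ \frac{\sqrt k}{12}\left(1-\frac{p}{(n-r)(r-k)}\right).$$

*Proof.* See Appendix B. ∎

**Remark 2.** The operator and the weights may be designed together, with knowledge of all the angles and of which prior directions are exact. The only restriction is that they do not depend on the orientation of the subspaces.

For Gaussian operators we can treat every matrix and allow the weights to depend on everything. Given the two prior subspaces, let $\mathcal S(\mathcal A)$ be the set of all matrices that solve (2) for some orthonormal bases $\widetilde U,\widetilde V$, some weights, some $y\in\mathbb R^p$ and some $e\ge0$.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $\eta>0$ with the following property. Fix $X$ of rank $r$ and priors of dimension $r'$, with $r\le r'\le\eta n$. Put $\chi=\|X\|/\sigma_r(X)$. Let $\mathcal A$ be Gaussian with $p\le(1-\epsilon)nr$. Then each of the following holds with probability at least $1-\exp(-\eta nr)$.*

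*(a) For arbitrary principal angles,*

$$\operatorname{dist}(X,\mathcal S(\mathcal A))\ \ge\ \min\left\{\frac{\|W\|_F}{\chi+2},\ \frac{\eta\,\sigma_r(X)\sqrt r}{\chi^2}\right\}.$$

*(b) Suppose that $\chi=1$ and that the prior has at most $k\le\eta r$ wrong directions. Suppose also that either $P_uX=XP_v=W$, or $\sin\theta_u(1)\sin\theta_v(1)\le1/5$. Then*

$$\operatorname{dist}(X,\mathcal S(\mathcal A))=\|W\|_F .$$

*Proof.* See Appendix D. ∎

**Remark 3.** The first case of (b) is that of new directions, as in Theorem 1. The second covers angles up to $26^\circ$. In both cases, no tuning brings (2) closer to $X$ than the matrix $X-W$, from which the innovation has been deleted.

The last result supplies the matching upper bounds.

**Theorem 3.** *There are absolute constants $C,c>0$ with the following property. Let $r'\le n/4$, let the prior have at most $k$ wrong directions, where $k\ge1$, and let $\mathcal A$ be Gaussian. Then each of the following holds with probability at least $1-3\exp(-cnk)$.*

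*(a) If $p\ge C(r'^2+nk)$, every solution of (3) is within $8e/\sqrt p$ of $X$.*

*(b) If $C(r'^2+nk)\le p\le nr'$, any solutions $\widehat X_\lambda$ of (2) with $\Lambda=\Gamma=\lambda I$ satisfy*

$$\limsup_{\lambda\downarrow0}\|\widehat X_\lambda-X\|_F\le C\big(\|W\|_F+e/\sqrt p\big).$$

*(c) If $p\ge nr'+Cnk$ and $e=0$, then $X$ is the unique solution of (2) with $\Lambda=I$ and $\Gamma=0$.*

*Proof.* See Appendix E. ∎

**Remark 4.** Table I combines Theorems 2 and 3. In its first row, multiple weights improve on a single weight by at most a constant factor. Theorem 3(b) also shows that failure of exact recovery would not by itself imply our lower bounds: when $W=0$, the error tends to zero with the weights, far below $nr$ measurements.

**Table I.** Error for noiseless Gaussian measurements, with $r'=r$, $\chi=1$ and $k\ll r\ll n$.

| Number of measurements | Program (2), best weights | Program (3) |
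|---|---|---|
| $C(r^2+nk)\le p\le(1-\epsilon)nr$ | of order $\lVert W\rVert_F$ | $0$ |
| $p\ge(1+\epsilon)nr$ | $0$ | $0$ |

## IV. Channels with New Paths

In [1], the prior for a channel matrix is taken from the previous coherence block. Consider a real-valued version $X=\sum_{l=1}^ra_lb_l^T$, with one term for each propagation path and with Gaussian measurements. Suppose that $r-1$ paths keep their signatures $a_l,b_l$ up to scale, so that these lie in the priors, and that one path $ab^T$ is new. Then the prior has at most one wrong direction, and $\|W\|_F=\|P_ua\|_2\|P_vb\|_2$.

Take $r=r'=\lfloor\sqrt n\rfloor$ and bounded $\chi$. Program (3) recovers the channel from $O(n)$ noiseless measurements. Program (2) has error at least $\|W\|_F/(\chi+2)$ until $(1-o(1))n^{3/2}$ measurements are taken. By Theorem 2, better estimates of the principal angles cannot close this gap.

## V. Conclusion

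We determined how many measurements multi-weight nuclear norm minimization needs when a few directions of the prior are wrong. In the presence of a new direction, each exact direction still costs about $n$ measurements, whatever the weights. Below this sharp threshold, the best error is of the order of the innovation. Splitting the objective into two nuclear norms removes the obstruction. Operators designed from the prior subspaces are not covered by our lower bounds.

## Appendix A: Necessary Lemmas

We use the following standard facts [17]. Mirsky's inequality states that $\|M-M'\|_F\ge\|\sigma(M)-\sigma(M')\|_2$ and $\|M-M'\|_*\ge\|\sigma(M)-\sigma(M')\|_1$. For products,

$$\sigma_{i+j-1}(MM')\le\sigma_i(M)\sigma_j(M'),\qquad \sum_{i\le\ell}\sigma_i(MM')\le\sum_{i\le\ell}\sigma_i(M)\sigma_i(M'). \tag{4}$$

The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie between $\sqrt a-\sqrt b-t$ and $\sqrt a+\sqrt b+t$. Each of these two bounds fails with probability at most $\exp(-t^2/2)$ [18].

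### A. Subgradients

Put $Y=Q_uZQ_v$, with compact SVD $\widehat U\Sigma\widehat V^T$. The subgradients of $f$ at $Z$ are the matrices

$$G=Q_uSQ_v,\qquad\|S\|\le1,\quad S\widehat V=\widehat U,\quad S^T\widehat U=\widehat V. \tag{5}$$

In particular $\|G\|\le1$.

**Lemma 1.** *If $Z$ solves (2), there is $G\in\partial f(Z)\cap\mathcal R$ with $\langle G,Z'-Z\rangle\ge0$ for every feasible $Z'$.*

*Proof.* The inequality is the optimality condition for a finite convex function on a convex set. The feasible set is invariant under translation by $\ker\mathcal A$, so $G\perp\ker\mathcal A$. ∎

**Lemma 2.** *Let $G\in\partial f(Z)$.*

*(a) If all weights are positive, then $Z=LR^T$, where $L^TQ_u^2L=R^TQ_v^2R$, $\ Q_vRR^TQ_v=|Y|$, and*

$$P_uGR=P_uL,\qquad P_vG^TL=P_vR. \tag{6}$$

*(b) For arbitrary weights, $(Z,G)$ is a limit of pairs $(Z_j,G_j)$ with $G_j\in\partial f_j(Z_j)$, where $f_j$ has positive weights.*

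*(c) Let $\Pi_u,\Pi_v$ be the projections onto the column and row spaces of $W$. For arbitrary weights,*

$$P_uZP_v=P_uGZ^TGP_v,\qquad\text{and hence}\qquad\langle W,Z\rangle=\langle GW^TG,Z\rangle. \tag{7}$$

*If $\|W\|\le1$, then also*

$$\langle W,Z\rangle\le\langle\overline G,Z\rangle,\qquad\text{where }\ \overline G:=\tfrac12(\Pi_uG+G\Pi_v). \tag{8}$$

*Proof.* (a) Take $L=Q_u^{-1}\widehat U\Sigma^{1/2}$ and $R=Q_v^{-1}\widehat V\Sigma^{1/2}$. By (5), $GR=Q_u^2L$ and $G^TL=Q_v^2R$. Now use $P_uQ_u=P_u$ and $P_vQ_v=P_v$.

(b) Define $f_j$ by replacing each weight $w$ with $w+(1-w)/j$. Let $Z_j$ minimize $f_j(\cdot)+\frac12\|\cdot-Z-G\|_F^2$. Then $G_j:=Z+G-Z_j\in\partial f_j(Z_j)$. Since $\|G_j\|\le1$, the sequence is bounded. Since $f_j\to f$ locally uniformly, every cluster point of $Z_j$ minimizes $f(\cdot)+\frac12\|\cdot-Z-G\|_F^2$. The unique minimizer is $Z$.

(c) By (b), we may assume positive weights. Then (7) follows from (6). Also by (6),

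$$\langle\overline G,Z\rangle=\tfrac12\big(\|\Pi_uL\|_F^2+\|\Pi_vR\|_F^2\big)\ge\langle W\Pi_vR,\Pi_uL\rangle=\langle W,Z\rangle.\qquad∎$$

The relations (6)–(8) do not involve the weights. This is what allows us to treat all weights at once.

**Lemma 3.** *Let $U,V$ have orthonormal columns, with $X^TU=V$, $Q_uU=U\Lambda_0$ and $Q_vV=V\Gamma_0$, where $\Lambda_0\succeq\Gamma_0$ are diagonal. Then for all $Z$ and all $D$ with $\|D\|\le1$,*

$$\|DQ_vV\|_F\le\big\|D\,|Q_uZQ_v|^{1/2}\big\|_F+2\|Z-X\|_F .$$

*Proof.* The perturbation of the weights in Lemma 2(b) preserves the hypotheses. By continuity we may therefore assume positive weights. Take $L,R$ from Lemma 2(a), and put $B=Q_vR$ and $h=\|Z-X\|_F$. Let $U^TL=\sum_is_ia_ib_i^T$ be a compact SVD. The matrix

$$F:=Q_vZ^TU=\sum_is_iBb_ia_i^T$$

satisfies $\|F-Q_vV\|_F\le h$. Moreover,

$$\|Bb_i\|_2=\|Q_uLb_i\|_2\ge\|\Lambda_0U^TLb_i\|_2\ge s_i\|\Gamma_0a_i\|_2=s_i\|Q_vVa_i\|_2 .$$

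For $s_i>1$ this gives $\|(F-Q_vV)a_i\|_2\ge(s_i-1)\|Bb_i\|_2$. Put $M=\sum_i\min(s_i,1)b_ia_i^T$. Then

$$\|F-BM\|_F^2=\sum_i(s_i-1)_+^2\|Bb_i\|_2^2\le h^2 .$$

Thus $\|Q_vV-BM\|_F\le2h$. The claim follows because $\|M\|\le1$ and $BB^T=|Q_uZQ_v|$. ∎

### B. Avoiding a Cone

**Lemma 4.** *Let $\mathcal K\subset\mathbb R^{n\times n}$ be a closed cone, not necessarily convex, and let $t\ge0$. Suppose that $\operatorname{dist}(g,\mathcal K)\ge\sqrt p+t+2$ with probability at least $1/2$. Then a Gaussian $\mathcal A$ satisfies $\mathcal R\cap\mathcal K=\{0\}$ with probability at least $1-\exp(-t^2/2)$.*

*Proof.* We use Gordon's comparison theorem [12]. It concerns finite centered Gaussian arrays with $\mathbb E\,a_{ij}a_{i'j'}\ge\mathbb E\,b_{ij}b_{i'j'}$, where equality holds whenever $i=i'$. It states that $\min_i\max_j(a_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(b_{ij}-c_{ij})$, for any constants $c_{ij}$.

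Let $i=(w,G)$ range over unit vectors $w\in\mathbb R^p$ and $G\in\mathcal K$. Let $j=M$ range over matrices with $\|M\|_F=1$. With independent standard Gaussian $z_0\in\mathbb R$ and $z\in\mathbb R^p$, put

$$a_{ij}=\langle M,\mathcal A^*w\rangle+z_0,\qquad b_{ij}=\langle M,g\rangle+\langle w,z\rangle,\qquad c_{ij}=\langle M,G\rangle .$$

The covariances differ by $(1-\langle w,w'\rangle)(1-\langle M,M'\rangle)$, so the theorem applies to finite subsets. Passing to the limit and taking expectations, we find that $\Phi:=\min_w\operatorname{dist}(\mathcal A^*w,\mathcal K)$ satisfies

$$\mathbb E\Phi\ge\mathbb E\operatorname{dist}(g,\mathcal K)-\sqrt p .$$

The distance from $g$ to $\mathcal K$ is $1$-Lipschitz, so its variance is at most $1$. Chebyshev's inequality then gives $\mathbb E\Phi\ge t$. Since $\Phi$ is $1$-Lipschitz in $\mathcal A$, Gaussian concentration gives $\mathbb P(\Phi=0)\le\exp(-t^2/2)$. ∎

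## Appendix B: Proof of Theorem 1

Let $N=\{r'+1,\dots,r'+k\}$, so that $W=\sum_{i\in N}u_iv_i^T$. Changing the sign of $u_i$ for all $i\in N$ preserves both $f$ and the distribution of the model. It replaces $X$ by $X^-=X-2W$.

Let $Z,Z^-$ be the two solutions, let $h,h^-$ be their errors, and put $s=h+h^-$. Then $\mathbb Es=2\mathbb Eh$. Take $G,G^-$ from Lemma 1, with $S,S^-$ as in (5), and define

$$D=\tfrac12(S-S^-),\qquad\Delta=Q_uDQ_v=\tfrac12(G-G^-)\in\mathcal R .$$

We show that if $s$ is small, then $\Delta$ is close to $W$ on a space of dimension about $nr$.

**Step 1: correlation with $W$.** Put $d=k-\langle G,W\rangle\ge0$. We have $\langle\overline G,X\rangle=\langle\overline G,W\rangle=\langle G,W\rangle$ and $\|\overline G\|_F^2\le k$. Hence $\|W-\overline G\|_F^2\le2d$. By (8),

$$d=\langle W-\overline G,X\rangle\le\langle W-\overline G,X-Z\rangle\le\sqrt{2d}\,h .$$

So $d\le2h^2$. The same argument applies to $X^-$, whose innovation is $-W$. Therefore

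$$\langle\Delta,W\rangle\ge k-s^2. \tag{9}$$

**Step 2: size of $\Delta$.** The matrix $Z^-+2W$ is feasible for the first problem, and $Z-2W$ is feasible for the second. Adding the two inequalities of Lemma 1 gives

$$\langle\Delta,Z-Z^-\rangle\le2\langle\Delta,W\rangle\le2k .$$

Write the SVD of $Y=Q_uZQ_v$ as $\sum_i\sigma_i\hat u_i\hat v_i^T$. Then

$$\big\|D|Y|^{1/2}\big\|_F^2=\tfrac14\sum_i\sigma_i\|\hat u_i-S^-\hat v_i\|_2^2\le\tfrac12\sum_i\sigma_i(1-\hat u_i^TS^-\hat v_i)=\langle\Delta,Z\rangle .$$

Likewise $\|D|Y^-|^{1/2}\|_F^2\le-\langle\Delta,Z^-\rangle$ for $Y^-=Q_uZ^-Q_v$. The average of these two norms is thus at most $\sqrt k$.

Split $\{1,\dots,r-k\}$ into $J_v=\{i:\lambda_i\ge\gamma_i\}$ and its complement $J_u$. Let $V$ have the columns $v_i$, $i\in J_v\cup N$. The indices in $N$ carry weight $1$ on both sides, so Lemma 3 applies to both $X$ and $X^-$. Averaging the two bounds gives $\|\Delta V\|_F\le\sqrt k+s$. Together with (9), this yields

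$$\|(\Delta-W)V\|_F^2\le(\sqrt k+s)^2-2(k-s^2)+k=2\sqrt k\,s+3s^2. \tag{10}$$

By transposition, the same bound holds for $\|U^T(\Delta-W)\|_F^2$, where $U$ has the columns $u_i$, $i\in J_u\cup N$.

**Step 3: counting dimensions.** Choose $J_u'\subseteq J_u\cup N$ and $J_v'\subseteq J_v\cup N$, one of which contains $N$. Put

$$\mathcal E=\operatorname{span}(u_i)_{i\in J_u'},\qquad\mathcal F=\operatorname{span}(v_i)_{i\in J_v'},\qquad T=\{M:P_{\mathcal E^\perp}MP_{\mathcal F^\perp}=0\}.$$

Then $W\in T$. Let $\Psi$ be the orthogonal projection onto $P_T\mathcal R$. It has rank at most $p$ and depends only on $(\mathcal E,\mathcal F)$. Since $\|P_TM\|_F^2\le\|P_{\mathcal E}M\|_F^2+\|MP_{\mathcal F}\|_F^2$, the bound (10) and its transpose give

$$k-\|\Psi W\|_F^2\le\min\{k,\ 4\sqrt k\,s+6s^2\}\le6\sqrt k\,s .$$

Hence $\mathbb Eh\ge\frac{\sqrt k}{12}(1-m)$, where $m=\mathbb E\|\Psi W\|_F^2/k$. It remains to find a choice with $m\le p/((n-r)(r-k))$.

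Suppose first that $\alpha=|J_v|$ and $\beta=|J_u|$ are both at least $k$. Consider two choices:

1. Keep $J_u$, and replace $k$ elements of $J_v$ by $N$.
2. Keep $J_v$, and replace $k$ elements of $J_u$ by $N$.

The pair $(\mathcal E,\mathcal F)$ has the same law under both. Under the first choice, given $(\mathcal E,\mathcal F)$, the families $(u_i)_{i\in N}$ and $(v_i)_{i\in N}$ are independent uniform frames in $\mathcal E^\perp$ and $\mathcal F$. So the conditional second moment of $W$ is $k/((n-\beta)\alpha)$ times the projection onto $\mathcal E^\perp\otimes\mathcal F$. Under the second choice it is $k/((n-\alpha)\beta)$ times the projection onto $\mathcal E\otimes\mathcal F^\perp$.

These two spaces are orthogonal. The two values $m_1,m_2$ of $m$ therefore satisfy

$$(n-\beta)\alpha\,m_1+(n-\alpha)\beta\,m_2\le\mathbb E\operatorname{Tr}\Psi\le p .$$

The coefficients sum to at least $(n-r)(r-k)$, so one of the choices works.

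If $|J_u|<k$, take $J_u'=\emptyset$ and $J_v'=J_v\cup N$. Then $|J_v'|>r-k$, and the same computation gives $m\le p/(n(r-k))$. The case $|J_v|<k$ is symmetric. ∎

## Appendix C: The Leakage Property

Fix subspaces $\mathcal U_+\supseteq\mathcal U+\widetilde{\mathcal U}$ and $\mathcal V_+\supseteq\mathcal V+\widetilde{\mathcal V}$ of dimension $q=r+r'$. Fix also subspaces with $\widetilde{\mathcal U}\subseteq\mathcal U_1\subseteq\mathcal U_+$ and $\widetilde{\mathcal V}\subseteq\mathcal V_1\subseteq\mathcal V_+$. Put $\mathcal U_2=\mathcal U_1^\perp$ and $\mathcal U_3=\mathcal U_+^\perp$, and define $\mathcal V_2,\mathcal V_3$ likewise. Write

$$M_{ab}=P_{\mathcal U_a}MP_{\mathcal V_b},\qquad\mathcal C(M)=M_{31}+M_{13}.$$

Then $\mathcal C$ is an orthogonal projection and $\mathcal C(X)=0$. The next lemma shows that a subgradient in $\mathcal R$ cannot be large on a small fixed space unless it forces an error in the blocks $31$ and $13$.

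**Lemma 5.** *For every $\epsilon\in(0,1)$ there is $\eta_0>0$ with the following property. Suppose that $q\le\eta_0n$, $\|X\|\le\chi$ and $\sigma_\ell(X_{11})\ge1$. Let $\mathcal L\subseteq\ker\mathcal C$ be a fixed subspace with $\dim\mathcal L\le\eta_0n\ell$. Let $\mathcal A$ be Gaussian with $p\le(1-\epsilon)n\ell$. Then, with probability at least $1-\exp(-\eta_0n\ell)$, for all bases, all weights, all $Z$ and all $G\in\partial f(Z)\cap\mathcal R$, the error $H=Z-X$ satisfies*

$$\|H\|_F\ge\eta_0\sqrt\ell/\chi^2\qquad\text{or}\qquad\|\mathcal C(H)\|_F\ge\|P_{\mathcal L}G\|_F .$$

*Proof.* Put $\delta=\epsilon/22$, $\tau=96\chi/\delta$ and $\zeta=\delta^3/(2\tau^2)$. Call a pair $(Z,G)$ *bad* if $G\in\partial f(Z)$ for some bases and weights, and

$$\|H\|_F<\zeta\sqrt\ell,\qquad\|\mathcal C(H)\|_F<\|P_{\mathcal L}G\|_F .$$

This notion does not involve $\mathcal A$. Since $\zeta\chi^2$ depends only on $\epsilon$, it suffices to show that no bad pair has $G\in\mathcal R$.

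Let $\mathcal K$ be the closed cone generated by the matrices $G$ of bad pairs with positive weights. Both inequalities are strict. So by Lemma 2(b), every bad pair has $G\in\mathcal K\setminus\{0\}$.

If $\eta_0$ is small, then $n\ge1/\eta_0$ is large, and the following hold together with probability at least $1/2$:

- $\|g\|\le3\sqrt n$;
- $\sigma_q(g_{3+})^2\ge(1-\delta)n$ and $\sigma_q(g_{+3})^2\ge(1-\delta)n$;
- $\|P_{\mathcal L}g\|_F\le\delta\sqrt{n\ell}$.

On this event we prove that, for every bad pair with positive weights and every $t\ge0$, the matrix $D=g-tG$ satisfies

$$\|D\|_F^2\ge(1-11\delta)n\ell=(1-\epsilon/2)n\ell. \tag{11}$$

This gives $\operatorname{dist}(g,\mathcal K)\ge\sqrt p+\frac\epsilon4\sqrt{n\ell}$, and Lemma 4 then completes the proof.

**Case 1: $t\le\tau\sqrt n$.** By (7), $H_{33}=G_{3+}X^TG_{+3}+(GH^TG)_{33}$. View $F=tG_{3+}$ and $F'=tG_{+3}$ as matrices of sizes $(n-q)\times q$ and $q\times(n-q)$. Then

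$$\|FX^TF'\|_F\le2t^2\|H\|_F\le\delta^3n\sqrt\ell .$$

Let $a$ and $b$ count the singular values of $F$ and $F'$ that are below $\delta\sqrt n$. Raising these singular values to $\delta\sqrt n$ changes $FX^TF'$ by a matrix of rank at most $a+b$. Since $\sigma_\ell(X)\ge1$, the resulting product has $\ell$ singular values that are at least $\delta^2n$. Therefore

$$(\ell-a-b)\,\delta^4n^2\le\delta^6n^2\ell,$$

and so $a+b\ge(1-\delta)\ell$. Mirsky's inequality on the blocks $3{+}$ and ${+}3$ now gives

$$\|D\|_F^2\ge(a+b)\big(\sqrt{1-\delta}-\delta\big)^2n\ge(1-5\delta)n\ell .$$

**Case 2: $t>\tau\sqrt n$.** We may assume $\|D\|_F^2\le n\ell$. Then $\psi:=(\sum_{i\le\ell}\sigma_i(G)^2)^{1/2}$ satisfies

$$t\psi\le\sqrt\ell\,\|g\|+\|D\|_F\le4\sqrt{n\ell}.$$

Take $L,R$ from Lemma 2(a), and put $M_v=P_{\mathcal V_1}RR^TP_{\mathcal V_1}$ and $M_u=P_{\mathcal U_1}LL^TP_{\mathcal U_1}$. Using both parts of (6),

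$$H_{31}=P_{\mathcal U_3}GRR^TP_{\mathcal V_1}=G_{31}M_v+E,\qquad E:=G_{32}G^TZP_{\mathcal V_1}. \tag{12}$$

Writing $Z=X+H$ and applying (4), we get

$$t\sum_{i\le\ell}\sigma_i(E)\le t\big(\chi\psi^2+\psi\|H\|_F\big)\le\Big(\frac{16\chi}{\tau}+4\zeta\Big)\ell\sqrt n\le\frac\delta3\,\ell\sqrt n. \tag{13}$$

Let $j$ be the number of indices $i\le\ell$ with $\sigma_i(Z_{11})\ge1-\delta$. Mirsky's inequality gives $j\ge(1-\delta)\ell$. Let $\nu_i$ and $\nu_i'$ be the eigenvalues of $M_v$ and $M_u$ in non-increasing order. Since $Z_{11}=(P_{\mathcal U_1}L)(P_{\mathcal V_1}R)^T$, (4) gives

$$\nu_i\,\nu'_{j+1-i}\ge(1-\delta)^2\qquad(i\le j).$$

Put $\varphi(\nu)=\nu^2/(1+\nu^2)$. If $\nu\nu'\ge\rho$ with $0<\rho\le1$, then $\varphi(\nu')\ge\rho^2/(1+\nu^2)$, and so $\varphi(\nu)+\varphi(\nu')\ge\rho^2$. Hence

$$\sum_{i\le j}\big(\varphi(\nu_i)+\varphi(\nu_i')\big)\ge(1-\delta)^5\ell. \tag{14}$$

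Let $a_1,\dots,a_j\in\mathcal V_1$ be orthonormal eigenvectors of $M_v$ for $\nu_1,\dots,\nu_j$. Put $x_i=g_{31}a_i$ and $\omega_i=\nu_i/(1+\nu_i^2)$. By (12),

$$\nu_ix_i=\nu_iD_{31}a_i+tH_{31}a_i-tEa_i .$$

Take the inner product with $2\omega_ix_i$, and apply $2\langle x,x'\rangle\le\|x\|_2^2+\|x'\|_2^2$ to the first two terms. Since $\nu_i\omega_i=(1+\nu_i^2)\omega_i^2=\varphi(\nu_i)$, this gives

$$\varphi(\nu_i)\|x_i\|_2^2\le\|D_{31}a_i\|_2^2+t^2\|H_{31}a_i\|_2^2-2t\omega_i\langle x_i,Ea_i\rangle .$$

The last terms sum to $-2t\langle\Xi,E\rangle$, where $\Xi=g_{31}\sum_i\omega_ia_ia_i^T$. This matrix has rank at most $\ell$ and norm at most $\frac32\sqrt n$. By (13), the sum is at most $\delta n\ell$.

Now add the transposed estimate for the block $13$, and use $\|x_i\|_2^2\ge(1-\delta)n$ and (14). We obtain

$$\|\mathcal C(D)\|_F^2+t^2\|\mathcal C(H)\|_F^2\ge\big((1-\delta)^6-2\delta\big)n\ell\ge(1-8\delta)n\ell .$$

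Since the pair is bad,

$$t^2\|\mathcal C(H)\|_F^2\le\big(\|P_{\mathcal L}D\|_F+\delta\sqrt{n\ell}\big)^2\le\|P_{\mathcal L}D\|_F^2+3\delta n\ell .$$

The space $\mathcal L$ is orthogonal to the range of $\mathcal C$, so (11) follows. ∎

## Appendix D: Proof of Theorem 2

The set $\mathcal S(\mathcal A)$ is a cone, so we may assume $\sigma_r(X)=1$. Let $Z\in\mathcal S(\mathcal A)$, put $H=Z-X$, and take $G\in\partial f(Z)\cap\mathcal R$ from Lemma 1.

**(a)** Apply Lemma 5 with $\mathcal U_1=\mathcal U_+$, $\mathcal V_1=\mathcal V_+$, $\ell=r$ and $\mathcal L=\mathcal U\otimes\mathcal V_+$, which has dimension $rq$. The first alternative of the lemma gives the second term of the minimum.

Under the second alternative, $\|P_{\mathcal L}G\|_F\le\|H\|_F$. The row space of $W$ lies in $\mathcal V_+$, so $\langle GW^TG,X\rangle=\langle(P_{\mathcal L}G)W^TG,X\rangle$. By (7),

$$\|W\|_F^2=\langle GW^TG,X\rangle+\langle GW^TG-W,H\rangle\le\chi\|P_{\mathcal L}G\|_F\|W\|_F+2\|W\|_F\|H\|_F .$$

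Hence $\|W\|_F\le(\chi+2)\|H\|_F$.

**(b)** For zero weights we have $f(X-W)=0$. Thus $X-W\in\mathcal S(\mathcal A)$, and the distance is at most $\|W\|_F$.

For the reverse inequality, take $\mathcal U_1=\widetilde{\mathcal U}$ and $\mathcal V_1=\widetilde{\mathcal V}$. The matrix $X-X_{11}$ has rank at most $2k$, so $\sigma_\ell(X_{11})\ge1$ for $\ell=r-2k$. Let

$$\mathcal L=\{\Pi_uM+M'\Pi_v:\ M,M'\in\mathbb R^{n\times n}\},$$

which has dimension at most $2nk$. The column space of $W$ is orthogonal to both $\mathcal U_1$ and $\mathcal U_3$, and similarly for its row space. Hence $\mathcal L\subseteq\ker\mathcal C$.

For small $\eta$, Lemma 5 applies with $\epsilon/2$ in place of $\epsilon$. Its first alternative gives $\|H\|_F\ge\eta_0\sqrt\ell\ge\sqrt k\ge\|W\|_F$. We may therefore assume

$$\mu:=\|P_{\mathcal L}G\|_F\le\|\mathcal C(H)\|_F .$$

*Suppose that $P_uX=XP_v=W$.* Then $P_{\mathcal L}X=W$. Also $\overline G\in\mathcal L$ and $\|\overline G\|_F\le\mu$. By (8),

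$$2\langle W,Z\rangle\le2\langle\overline G,P_{\mathcal L}Z\rangle\le\mu^2+\|P_{\mathcal L}Z\|_F^2 .$$

Therefore

$$\|H\|_F^2\ge\|P_{\mathcal L}Z-W\|_F^2+\|\mathcal C(H)\|_F^2\ge\|W\|_F^2-\mu^2+\mu^2=\|W\|_F^2 .$$

*Suppose that $\sin\theta_u(1)\sin\theta_v(1)\le1/5$.* Then $\|W\|\le1/5$. Put $h=\|H+W\|_F$. Since $\mathcal C(W)=0$, we have $h\ge\mu$. The matrix $GW^TG=(G\Pi_v)W^T(\Pi_uG)$ has Frobenius norm at most $\mu/5$ and nuclear norm at most $\mu^2/5$. Write $Z=(H+W)+(X-W)$, where $\|X-W\|\le6/5$. By (7),

$$\langle W,Z\rangle\le\frac{\mu h}5+\frac{6\mu^2}{25}\le\frac{h^2}2 .$$

Since $\langle W,H+W\rangle=\langle W,Z\rangle$, we conclude that $\|H\|_F^2=h^2-2\langle W,Z\rangle+\|W\|_F^2\ge\|W\|_F^2$. ∎

## Appendix E: Proof of Theorem 3

Here the block index $1$ refers to the priors and $2$ to their complements. Gordon's theorem [13] states that, for a closed subset $\Omega$ of the unit sphere,

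$$\min_{H\in\Omega}\|\mathcal A(H)\|_2\ge\sqrt{p-1}-\mathbb E\max_{H\in\Omega}\langle g,H\rangle-t$$

with probability at least $1-\exp(-t^2/2)$.

Let $p\ge C(r'^2+nk)$, $s=\frac18\sqrt{p/n}$ and $\Omega=\{H:\|H\|_F=1,\ f_2(H)\le s\}$. Since $\|H-H_{11}\|_*\le f_2(H)$, the expectation above is at most $r'+2s\sqrt n\le\sqrt p/2$. So, with probability at least $1-\exp(-cp)$, we have $\|\mathcal A(H)\|_2\ge\sqrt p/4$ on $\Omega$.

Let $X'$ be any matrix such that $P_uX'$ and $X'P_v$ have rank at most $k$. Let $Z$ be arbitrary and put $H=Z-X'$. Mirsky's inequality, applied to each term of $f_2$, gives

$$f_2(H)\le4\sqrt k\,\|H\|_F+f_2(Z)-f_2(X').$$

For large $C$ we have $4\sqrt k\le s/2$. Distinguishing whether or not $f_2(H)\le s\|H\|_F$, we obtain

$$\|Z-X'\|_F\le\frac4{\sqrt p}\|\mathcal A(Z-X')\|_2+16\sqrt{\frac np}\,\big(f_2(Z)-f_2(X')\big)_+ . \tag{15}$$

**(a)** Apply (15) with $X'=X$.

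**(b)** Put $X'=X-W$, which satisfies the rank condition. The space of matrices with $M_{11}=M_{22}=0$ has dimension $2r'(n-r')\ge\frac32nr'$, while $p\le nr'$. So with probability at least $1-2\exp(-cp)$, the restriction of $\mathcal A$ to this space has $p$-th singular value at least $\sqrt{nr'}/10$, and $\|\mathcal A(W)\|_2\le2\sqrt p\,\|W\|_F$. The space then contains a matrix $M$ with

$$\mathcal A(M)=\mathcal A(W),\qquad f_2(M)\le\sqrt{2r'}\,\|M\|_F\le30\sqrt{p/n}\,\|W\|_F .$$

The matrix $X'+M$ is feasible and its block $22$ vanishes. Therefore

$$f(\widehat X_\lambda)\le\lambda f_2(X'+M)+\lambda^2\|X_{11}\|_* .$$

Keeping only the diagonal blocks, or only the off-diagonal blocks, does not increase the nuclear norm. Hence every $Z$ satisfies $f(Z)\ge\|Z_{22}\|_*$ and $f(Z)\ge\lambda f_2(Z-Z_{22})$.

Now take $Z=\widehat X_\lambda-(\widehat X_\lambda)_{22}$. As $\lambda\downarrow0$, we have $\|Z-\widehat X_\lambda\|_F=O(\lambda)$ and

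$$f_2(Z)-f_2(X')\le f_2(M)+O(\lambda),\qquad\|\mathcal A(Z-X')\|_2\le2e+2\sqrt p\,\|W\|_F+O(\lambda).$$

Substituting in (15) proves the claim.

**(c)** Here $f(Z)=\|ZP_v\|_*$. The restriction of $\mathcal A$ to the $nr'$-dimensional space $\{Z:ZP_v=0\}$ is almost surely injective. Condition on this restriction, and project $y$ onto the orthogonal complement of its range. This leaves $p-nr'\ge Cnk$ independent Gaussian measurements of $XP_v$, and (2) reduces to program (1) for that matrix.

Program (1) recovers a fixed matrix of rank at most $k$, with at most $n$ rows and columns, from $Cnk$ or more Gaussian measurements with probability at least $1-\exp(-cnk)$ [14], [16]. Hence $\widehat XP_v=XP_v$, and injectivity gives $\widehat X=X$. ∎
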